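# The Price of Large Policy Classes in Online Non-stochastic Control with Partial Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for online non-stochastic control with bandit costs and partially observed states usually treat the number $N$ of policy parameters, or of base controllers being averaged, as a constant. We ask how the minimax regret depends on it. For known scalar systems with arbitrary convex costs, and for known systems of any order with additive convex costs, we prove that the minimax dynamic regret is

$$\widetilde\Theta\Big(\min\big\{N^{1/6}T^{2/3}(1+P_T)^{1/3},\ T^{3/4}(1+P_T)^{1/4}\big\}\Big),$$

where $T$ is the horizon and $P_T$ is a given bound on the path length. The second term needs no structural assumption. It is the minimax rate on every known stable system against disturbance-response policies with long memory. In the two settings above we also determine the minimax static regret of *every* bounded class of maps from Nature's y to actions, up to logarithmic factors. Our method combines a tree of exponential weights with exploration that is made often at small amplitudes and rarely at large ones.

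**Keywords:** online non-stochastic control, partial feedback, dynamic regret, online ensemble, chaining, minimax rates

## 1 Introduction

Online non-stochastic control (Agarwal et al., 2019) asks a learner to steer a linear system under adversarial disturbances and convex costs, nearly as well as the best policy in hindsight. Yan, Zhao and Zhou (2023) studied it under *partial feedback*. The system is

$$\mathbf x_{t+1}=A\mathbf x_t+B\mathbf u_t+\boldsymbol\xi_t,\qquad \mathbf y_t=C\mathbf x_t+\mathbf e_t,\tag{1.1}$$

and the learner sees only the output $\mathbf y_t$ and the number $c_t(\mathbf y_t,\mathbf u_t)$. Against time-varying disturbance-response policies (DRPs) with known path length $P_T$, they proved a dynamic regret of $\widetilde O(T^{3/4}(1+P_T)^{1/4})$. They also built ensembles that average or select among a few base controllers, and they left the optimality of the exponent $3/4$ open.

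These bounds hide a polynomial in the number $N$ of policy parameters, which partial observation tends to make large. A data center has thousands of thermometers, and cancelling a daily cycle may take a filter with thousands of taps. Likewise, one may wish to average thousands of pre-trained controllers. This leads to our question.

> *Under partial feedback, how does the minimax regret grow with the size of the policy class?*

With full information, averaging $N$ controllers costs a factor $\sqrt{\log N}$. With bandit feedback, treating $N$ controllers as unrelated arms gives $N^{1/3}T^{2/3}$. We find a third law: the regret grows like $N^{1/6}T^{2/3}$ until it reaches $T^{3/4}$, and then it saturates.

**Table 1:** Regret against policies with $N$ parameters, up to logarithmic factors.

| Reference | Setting | Upper bound | Matching lower bound |
|---|---|---|---|
| Yan et al. (2023) | convex costs | $\mathrm{poly}(N)\,T^{3/4}(1+P_T)^{1/4}$ | no |
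| Ghai et al. (2023) | convex costs, static | $T^{3/4}$, free of the state dimension | no |
| Batching Bakhtiari et al. (2026) | convex costs, static | $N\,T^{2/3}$ | in $T$ only |
| Theorems 2 and 3 | convex costs | $T^{3/4}(1+P_T)^{1/4}$ | for $N\ge\sqrt{T/(1+P_T)}$ |
| Theorems 2 and 3 | scalar system or additive costs | $N^{1/6}T^{2/3}(1+P_T)^{1/3}$ | for $N\le\sqrt{T/(1+P_T)}$ |

Our contributions are the following.

- We determine the joint dependence on $N$, $T$ and $P_T$ for scalar systems and for additive costs.
- We show that the rate of Yan et al. (2023) can be attained with polylogarithmic dependence on $N$. Against long DRPs it is optimal on every stable system, even with one sensor.
- For scalar systems and for additive costs, we characterize the minimax regret of an arbitrary policy class by a combinatorial dimension (Theorem 4).

Section 2 reviews related work and Section 3 gives the setup. Section 4 presents the method and the results, and Section 5 concludes. The proofs are in the appendices.

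## 2 Related Work

**Bandit Non-stochastic Control.** Cassel and Koren (2020) and Gradu et al. (2020) obtained $\widetilde O(T^{3/4})$ regret for convex costs. Yan et al. (2023) extended this to partial observation and dynamic regret, using the DRPs of Simchowitz et al. (2020). Strongly convex and smooth costs admit $\widetilde O(\sqrt T)$ regret (Sun and Lu, 2024).

Ghai et al. (2023) removed the state dimension from the $T^{3/4}$ bound by exploring in the action space. Our $T^{3/4}$ upper bound extends their idea. In that regime our main contribution is the lower bound.

Batching (Arora et al., 2012) the convex bandit algorithm of Bakhtiari et al. (2026) gives $\widetilde O(NT^{2/3})$. Li et al. (2023) select among $N$ controllers with $\widetilde O(N^{1/3}T^{2/3})$ regret in a more general nonlinear model. Nakamura et al. (2026) obtain $O(\sqrt{T\log N})$ for selection with full information.

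**Movement Costs, Chaining and Convex Bandits.** Our lower bounds use the multi-scale random walk of Dekel et al. (2014). Splitting a norm budget among many small problems is familiar from linear contextual bandits (Abe and Long, 1999). Making long moves rarely is the principle of Koren et al. (2017).

Trees of exponential weights appear in Cesa-Bianchi et al. (2017) and Martin et al. (2022). The passage from mistake bounds to experts is due to Ben-David et al. (2009), and our dimension is a variant of the scaled Littlestone trees of Attias et al. (2023).

Our secant probe is related to the one-dimensional kernel of Bubeck et al. (2017). The linear reweighting of tangent planes in Appendix B.3 follows an idea that Bakhtiari et al. (2026) use for Gaussians.

## 3 Preliminaries

### 3.1 Problem Setup

The matrices in (1.1) are known and $\mathbf x_1=0$. An oblivious adversary fixes the disturbances and costs. In round $t$ the learner sees $\mathbf y_t\in\mathbb R^{d_y}$, picks $\mathbf u_t\in\mathbb R^{d_u}$ and sees $c_t(\mathbf y_t,\mathbf u_t)$. It can compute *Nature's y*,

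$$\mathbf y_t^{\rm nat}=\mathbf y_t-\sum_{i=1}^{t-1}CA^{i-1}B\,\mathbf u_{t-i},$$

which does not depend on its actions.

A *controller* is a deterministic map from $\mathbf y^{\rm nat}_{1:t}$ to an action. This includes output-feedback laws, since their closed loops can be simulated. If the actions $\mathbf u^\star_{1:T}$ would produce the outputs $\mathbf y^\star_{1:T}$, the regret against them is

$$\mathrm{Reg}(\mathbf u^\star)=\mathbb E\sum_{t=1}^Tc_t(\mathbf y_t,\mathbf u_t)-\sum_{t=1}^Tc_t(\mathbf y^\star_t,\mathbf u^\star_t).$$

**Definition 1 (Linear policies).** Fix $p\in\{1,2\}$ and $0\le P_T\le T$. Let $Z_t\in\mathbb R^{d_u\times N}$ be a known function of $\mathbf y^{\rm nat}_{1:t}$ whose rows have norm at most one in the dual of $\ell_p$. The comparators are $\mathbf u_t^\star=Z_t\theta_t$, where $\|\theta_t\|_p\le1$ and $\sum_t\|\theta_t-\theta_{t-1}\|_p\le P_T$.

With $p=1$ this covers weighted combinations of $N$ bounded controllers. It also covers DRPs $\mathbf u_t=\sum_{i<m}M^{[i]}\mathbf y^{\rm nat}_{t-i}$, with $N=md_ud_y$ and either the entrywise $\ell_1$ norm or the Frobenius norm, once Nature's y is normalized as the definition requires.

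### 3.2 Assumptions

**Assumption 1 (Stability).** The spectral radius of $A$ is less than one.

**Assumption 2 (Costs).** Each $c_t$ is convex, and $0\le c_t(\mathbf y_t^{\rm nat}+\mathbf y,\mathbf u)\le L_c(1+\|\mathbf y\|^2+\|\mathbf u\|^2)$.

Both follow from the assumptions of Yan et al. (2023), and both are in force throughout. The next assumption is used only where stated. Let $\mathcal V=\mathrm{range}[CB,CAB,\dots]\times\mathbb R^{d_u}$.

**Assumption 3 (Structure).** At least one of the following holds.

- **(a) Scalar system.** The state and the action are one-dimensional. The number of sensors is arbitrary.
- **(b) Additive costs.** In a known basis of $\mathcal V$, each function $(\mathbf y,\mathbf u)\mapsto c_t(\mathbf y_t^{\rm nat}+\mathbf y,\mathbf u)$ on $\mathcal V$ is a sum of unknown convex functions of single coordinates.

In an output-controllable system, case (b) covers every convex cost $\sum_i\varphi_{t,i}(y_i)+\sum_j\psi_{t,j}(u_j)$. An example is a temperature penalty for each rack plus an energy price for each cooler.

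## 4 Our Method

### 4.1 Reduction to Online Learning

Fix $K\ge1$, and put $\epsilon_k=2^{-k}$ and $\gamma=\epsilon_K$. Let $\mathcal E_1,\dots,\mathcal E_K$ be finite sets of controllers. A sequence $\mathbf u^\star$ in $[-1,1]^{d_u}$ is *covered* if each $\mathcal E_k$ has a member that stays within $\epsilon_k$ of it, in $\ell_\infty$, in all rounds.

An *expert* is a leaf $a=(a_1,\dots,a_K)$ of the tree $\mathcal E_1\times\dots\times\mathcal E_K$. Its action $\mathbf u_t(a)$ is computed in $K$ steps, starting from $0$. Step $k$ moves to the projection of the action of $a_k$ onto the $\ell_\infty$-ball of radius $\epsilon_{k-1}$ around the current point. Write $\mathrm{dist}(a,a')=\max_t\|\mathbf u_t(a)-\mathbf u_t(a')\|_\infty$. Two properties follow.

- Expert actions lie in $[-2,2]^{d_u}$, and experts with a common prefix of length $k-1$ are within distance $8\epsilon_k$.
- Every covered sequence is within $\gamma$ of some expert. Indeed, by induction the ball of step $k$ contains $\mathbf u^\star_t$, so projecting does not increase the error.

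We divide time into batches of $1/\gamma$ rounds and keep the distribution $\mathbf p$ over experts fixed within each batch.

**Definition 2 (Exploration scheme).** Given $\mathbf p$, a scheme plays one batch with bounded actions and returns an estimate $\hat\ell(a)$ for each expert. It has *order* $\alpha\ge1$ and *constant* $\Lambda$ if the following hold conditionally on the past.

- **(E1)** For each $a$, the expected regret against $a$ in the batch is at most $\mathbb E[\langle\mathbf p,\hat\ell\rangle-\hat\ell(a)]+\Lambda$.
- **(E2)** Always, $|\hat\ell(a)-\hat\ell(a')|\le\Lambda\gamma^{-2}\,\mathrm{dist}(a,a')$.
- **(E3)** Let $\gamma\le\epsilon\le1$. Let $(a,a')$ be drawn independently of the batch, with both marginals $\mathbf p$ and $\mathrm{dist}(a,a')\le8\epsilon$. Then $\mathbb E(\hat\ell(a)-\hat\ell(a'))^2\le\Lambda\gamma^{-1}(\epsilon/\gamma)^\alpha$.

One-point gradient estimates have order two. Our aim is order one, where the variance of a comparison is proportional to the distance between the two experts.

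### 4.2 Meta Algorithm

**Algorithm 1** (Nested exponential weights)

**Input:** sets $\mathcal E_1,\dots,\mathcal E_K$ and a scheme of order $\alpha$ and constant $\Lambda$.

Set $\hat L=0$ and $\eta_k=\frac{\gamma}{8K\Lambda}(\gamma/\epsilon_k)^\alpha$. For each batch:

1. Put $V(a)=\hat L(a)$ at the leaves. For $k=K,\dots,1$ and each prefix $b$ of length $k-1$, with children $b'$, put
$$V(b)=-\frac1{\eta_k}\log\Big(\frac1{|\mathcal E_k|}\sum_{b'}e^{-\eta_kV(b')}\Big),\qquad \mathbf p(b'\mid b)\propto e^{-\eta_kV(b')}.$$
2. Run the scheme with $\mathbf p$, and add $\hat\ell$ to $\hat L$.

**Theorem 1.** *If $\Lambda=O(K)$, Algorithm 1 ensures for every covered sequence that*

$$\mathrm{Reg}(\mathbf u^\star)\le O\Big(K(1+\gamma T)+\frac{K^2}{\gamma}\sum_{k=1}^K\Big(\frac{\epsilon_k}{\gamma}\Big)^{\alpha}\log|\mathcal E_k|\Big).$$

The proof is in Appendix B.1.

### 4.3 Exploration I: Isolated Probes

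The first scheme plays the $\mathbf p$-average of the experts' actions and occasionally displaces the pair $(\mathbf y_t,\mathbf u_t)$. A displacement of size $r$ costs $O(r)$, so we can afford one with probability about $\gamma/r$ for every dyadic $r$. For additive costs, the resulting secant slopes integrate to a convex approximate minorant of the cost.

**Lemma 1.** *There is a scheme of order two with $\Lambda=O(K)$. Under Assumption 3(b), there is one of order one with $\Lambda=O(K)$.*

The construction and proof are in Appendix B.2.

### 4.4 Exploration II: Held Perturbations

A cost that is not additive can have a narrow, tilted valley. Small probes must then be made at many points along the valley, and travelling there for each probe is too expensive.

We instead keep the state displaced throughout the batch, in proportion to the experts' spread. The experts' own disagreement pays for this displacement, provided each pair of consecutive displacements is a boundedly weighted average of theirs. In a scalar system this can be arranged online.

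**Lemma 2.** *For any integrable random variables $Y,Y'$ with $\mathbb E|Y|,\mathbb E|Y'|>0$, there are a sign $\varsigma$ and a random variable $\phi$ with $|\phi|\le2$ such that $\mathbb E[\phi Y]=\mathbb E|Y|$ and $\mathbb E[\phi Y']=\varsigma\,\mathbb E|Y'|$.*

The amplitudes are matched exactly, so the factor two does not accumulate over time.

**Lemma 3.** *Under Assumption 3(a), there is a scheme of order one with $\Lambda=O(K)$.*

Both proofs are in Appendix B.3.

### 4.5 Back to Online Non-stochastic Control

**Theorem 2.** *Given $P_T$, Algorithm 1 can be configured to have regret $\widetilde O(T^{3/4}(1+P_T)^{1/4})$ against all comparators of Definition 1. Under Assumption 3, it can be configured to have regret*

$$\widetilde O\Big(\min\big\{N^{1/6}T^{2/3}(1+P_T)^{1/3},\ T^{3/4}(1+P_T)^{1/4}\big\}\Big).\tag{4.1}$$

For the lower bounds we use two systems, in which any further sensors read only the noise $\mathbf e_t$.

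- $\mathsf P_a$ is the scalar system $x_{t+1}=u_t$, whose first sensor reads $x_t$ plus noise.
- In $\mathsf P_b$, the first $d_u$ sensors read $\mathbf u_{t-1}-\mathbf u_{t-2}$ plus noise. The adversary is restricted to additive costs.

**Theorem 3.** *Let $T\ge144$.*

1. *On each of $\mathsf P_a$ and $\mathsf P_b$, for both $p\in\{1,2\}$, every learner has worst-case regret at least the minimum in (4.1) divided by $O(\log^{3/2}T)$. This holds already for DRPs with $m=d_u=1$ and $d_y=N$.*
2. *On every system, every learner has worst-case regret $\Omega(T^{3/4}(1+P_T)^{1/4}/\log T)$ against DRPs with $p=1$ and $m\ge\sqrt T$. One sensor and one actuator suffice.*

**Remark 1.** The $\ell_1$ norm dominates the Frobenius norm, so part 2 applies to the policy class and path length of Yan et al. (2023). Their rate cannot be improved polynomially by any bound that is polylogarithmic in the DRP length.

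Finally, let $\Pi$ be any nonempty class of maps $\mathcal Z\to[-1,1]^{d_u}$, applied to $\mathbf y_t^{\rm nat}\in\mathcal Z\subseteq\mathbb R^{d_y}$. We may pad with zeros so that $d_y\ge d_u$. Round the values of all policies to the grid $T^{-1}\mathbb Z^{d_u}$.

An *$\epsilon$-tree* is a complete binary tree with a point of $\mathcal Z$ at each internal node. The two edges leaving a node are labelled by actions in $[-1,1]^{d_u}$ that are more than $\epsilon$ apart in $\ell_\infty$. Let $\mathsf L(\epsilon)$ be the largest depth, capped at $T$, of an $\epsilon$-tree in which every path agrees with a rounded policy. Define

$$\mathsf R_T(\Pi)=\sup_{0<\epsilon\le1}\min\big\{\epsilon T,\ (\epsilon\,\mathsf L(\epsilon))^{1/3}T^{2/3}\big\}.$$

**Theorem 4.** *Under Assumption 3, Algorithm 1 can be configured to have regret $\widetilde O(1+\mathsf R_T(\Pi))$ against every policy in $\Pi$. Conversely, let $T\ge2$. On $\mathsf P_b$, and on $\mathsf P_a$ if $d_u=1$, every learner has worst-case regret $\Omega(\mathsf R_T(\Pi)/\log^{3/2}T)-O(1)$.*

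**Remark 2.** A binary choice at scale $\epsilon$ is charged $\epsilon$, because that is the cost of moving between its two options. The unit ball of $\mathbb R^N$ holds $N$ such choices at scale $N^{-1/2}$, which gives $(\sqrt N)^{1/3}=N^{1/6}$. If $\mathsf L(\epsilon)$ grows like $\epsilon^{-\nu}$, the rate is $T^{2/3}$ for $\nu\le1$ and $T^{(\nu+1)/(\nu+2)}$ for $\nu\ge1$.

The upper bounds are proved in Appendix B.4 and the lower bounds in Appendix B.5.

## 5 Conclusion

We determined how the minimax regret under partial feedback depends on the policy class, for scalar systems and for additive costs. For linear policies it grows as the sixth root of their dimension and saturates at $T^{3/4}(1+P_T)^{1/4}$. The saturated rate is tight for all stable systems and all convex costs.

Our results assume a known system and a known bound on the path length, and Algorithm 1 is not computationally efficient. For non-additive costs on higher-order systems with $N\ll\sqrt{T/(1+P_T)}$, the lower bound still applies, but we do not match it. Our proof would need a multivariate substitute for Lemma 2.

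## Appendix A. Preliminaries

Identify $\mathcal V$ with $\mathbb R^d$, using the basis of Assumption 3(b) when it applies. Write $\mathbf 1_i$ for the coordinate vectors. The *forced response* $v_t=(\mathbf y_t-\mathbf y_t^{\rm nat},\mathbf u_t)$ satisfies

$$v_t=\sum_{i=0}^{t-1}G^{[i]}\mathbf u_{t-i},$$

where the known matrices $G^{[i]}$ decay geometrically. Let $v_t(a)$ be the forced response of expert $a$.

The cost of round $t$ is a convex function $f_t(v_t)$. By Assumption 2 and convexity, $f_t$ is bounded and Lipschitz on bounded sets, uniformly in $t$. Hence changing a bounded action sequence by at most $\delta$ per round changes its total cost by $O(\delta T)$.

Let $h$ be the state dimension. By the Cayley–Hamilton theorem, there are matrices $R_0,\dots,R_h$ with $\sum_iG^{[i]}R_i=I$. Adding $R_iX$ to $\mathbf u_{t-i}$ for $0\le i\le h$ therefore displaces $v_t$ by exactly $X$.

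Hidden constants depend on $L_c$, on $A$ and on the map from actions to forced responses. They do not depend on $N$, on $\Pi$ or on sensors that the actions do not affect. The notation $\widetilde O$ hides powers of $\log(NT)$.

## Appendix B. Analysis

### B.1 Proof of Theorem 1

Fix a batch. Let $M(b)$ be the increase of $V(b)$ when $\hat\ell$ is added to $\hat L$, and let $\mathbf p^\theta$ be the weights computed from $\hat L+\theta\hat\ell$. Since $\partial V(b)/\partial\hat L(a)=\mathbf p(a\mid b)$,

$$M(b)=\int_0^1\sum_a\mathbf p^\theta(a\mid b)\,\hat\ell(a)\,d\theta.\tag{B.1}$$

So $M(b)$ is an average of $\hat\ell$ over the leaves below $b$. The same holds with $\theta\hat\ell$ in place of $\hat\ell$.

By (E2), $\eta_k\hat\ell$ varies by at most $1/K$ below any prefix of length $k-1$. Therefore $\mathbf p^\theta(b'\mid b)\le e^{1/K}\mathbf p(b'\mid b)$ at every level, and $\mathbf p^\theta(a\mid b)\le e\,\mathbf p(a\mid b)$.

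For $b$ of length $k-1$ we have $e^{-\eta_kM(b)}=\mathbb E_{\mathbf p}[e^{-\eta_kM(b')}\mid b]$. It follows that

$$\mathbb E_{\mathbf p}[M(b')\mid b]-M(b)\le\eta_k\mathrm{Var}_{\mathbf p}(M(b')\mid b)\le e\,\eta_k\mathrm{Var}_{\mathbf p}(\hat\ell\mid b).$$

The first step uses $e^x\le1+x+x^2$ for $|x|\le1$. The second applies Jensen's inequality to (B.1).

The last variance is half the mean squared difference of $\hat\ell$ at two independent leaves below $b$. Average over $b$, sum over $k$ and apply (E3) to get

$$\mathbb E[\langle\mathbf p,\hat\ell\rangle-M(\text{root})]\le\frac e2\sum_k\eta_k\Lambda\gamma^{-1}(\epsilon_k/\gamma)^\alpha\le1.$$

The increments $M(\text{root})$ sum to the final value of $V(\text{root})$. For every $a$, this is at most $\hat L(a)+\sum_k\eta_k^{-1}\log|\mathcal E_k|$. By (E1), the regret against $a$ is thus at most

$$(\Lambda+1)\lceil\gamma T\rceil+\sum_k\eta_k^{-1}\log|\mathcal E_k|.$$

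Taking $a$ within $\gamma$ of $\mathbf u^\star$ adds $O(\gamma T)$. ∎

### B.2 Proof of Lemma 1

A *probe* is a random pair $(X,\omega)$ with $X\in\mathbb R^d$ and $\omega:\mathbb R^d\to\mathbb R$. For a cost $f$ and a center $o$, put $s(y)=\mathbb E[f(o+X)\omega(y)]$. We give probes with the following properties, for $o,y,y'$ in any fixed bounded set.

1. $\|X\|\le1$ and $\mathbb E\|X\|=O(K\gamma)$.
2. $s$ is convex and $O(1)$-Lipschitz, $s(0)=0$, and $s(y)\le f(o+y)-f(o)+O(\gamma)$.
3. $\omega$ is $O(1/\gamma)$-Lipschitz, and $\mathbb E(\omega(y)-\omega(y'))^2=O(K)(\|y-y'\|/\gamma)^\alpha$.

**Spherical probe ($\alpha=2$).** Draw $\mathbf s$ uniformly from the unit sphere, and set $X=\gamma\mathbf s$ and $\omega(y)=(d/\gamma)\langle\mathbf s,y\rangle$. Then $s(y)=\langle\nabla f_\gamma(o),y\rangle$, where $f_\gamma$ is the average of $f$ over balls of radius $\gamma$ (Flaxman et al., 2005). The three properties follow because $f_\gamma$ is convex and within $O(\gamma)$ of $f$.

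**Secant probe ($\alpha=1$, additive costs).** Let $r$ range over $\pm\{\gamma,2\gamma,4\gamma,\dots,1\}$. For $r>0$ put $I_r=[r,2r)$, except that $I_\gamma=[0,2\gamma)$ and $I_1=[1,\infty)$. Put $I_{-r}=-I_r$ and

$$\Gamma_r(x)=\frac1r\int_0^x\mathbb 1\{x'\in I_r\}\,dx'.$$

Choose $(i,r)$ with probability $q_r=\gamma/(4d|r|)$. These probabilities sum to at most one, and with the remaining probability we set $X=0$ and $\omega=0$. Given $(i,r)$, draw a fair bit $\beta$ and set

$$X=\beta r\mathbf 1_i,\qquad\omega(y)=2(2\beta-1)\,\Gamma_r(y_i)/q_r.$$

Property 1 is immediate. Write $\varphi_i(x)=f(o+x\mathbf 1_i)-f(o)$. Then $s(y)=\sum_is_i(y_i)$, where $s_i(0)=0$ and $s_i$ has slope $\varphi_i(r)/r$ on $I_r$.

Secant slopes increase with $r$, so $s_i$ is convex. Almost everywhere, $s_i'\le\varphi_i'$ on $[\gamma,\infty)$ and $s_i'\ge\varphi_i'$ on $(-\infty,-\gamma]$. Hence $s_i\le\varphi_i+O(\gamma)$, and additivity gives property 2.

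Finally, $\omega$ is $(8d/\gamma)$-Lipschitz and $\mathbb E|\omega(y)|=2\sum_{i,r}\Gamma_r(y_i)=O(K)$. Multiplying these two bounds gives property 3.

**The scheme.** Play $\sum_a\mathbf p(a)\mathbf u_t(a)$, with the following changes. Draw a uniform residue modulo $h+1$. For each round $t$ with that residue, other than the first $h$ rounds of the batch, draw an independent probe and displace $v_t$ by $X_t$ as in Appendix A. Put $o_t=v_t-X_t$ and return

$$\hat\ell(a)=(h+1)\sum_{t\text{ probed}}f_t(v_t)\,\omega_t\big(v_t(a)-o_t\big).$$

Different probes alter disjoint sets of actions, so $o_t$ is determined by the residue and the earlier probes. Given these, the term of round $t$ in the sum has mean $s_t(v_t(a)-o_t)$, where $s_t$ is the function $s$ for $f_t$ and $o_t$.

Let $\bar v_t=\sum_a\mathbf p(a)v_t(a)$. By geometric decay and property 1, the batch sums of $\mathbb E\|v_t-\bar v_t\|$ and of $\mathbb E\|o_t-\bar v_t\|$ are $O(K)$. Jensen's inequality and property 2 give

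$$\sum_{a'}\mathbf p(a')s_t(v_t(a')-o_t)-s_t(v_t(a)-o_t)\ge f_t(\bar v_t)-f_t(v_t(a))-O(\gamma+\|o_t-\bar v_t\|).$$

Summing over probed rounds and averaging over the residue proves (E1).

Property 3 gives (E2), since there are at most $1/\gamma$ terms. For (E3), each term of $\hat\ell(a)-\hat\ell(a')$ has conditional mean $O(\epsilon)$ and conditional second moment $O(K)(\epsilon/\gamma)^\alpha$. Separating the means from the martingale differences bounds the second moment of the sum by

$$O(\epsilon^2/\gamma^2)+O(K/\gamma)(\epsilon/\gamma)^\alpha.$$

The second term dominates because $\gamma\le\epsilon\le1$. ∎

### B.3 Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** Rescale so that $\mathbb E|Y|=\mathbb E|Y'|=1$. Let $r=\mathbb E[Y'\,\mathrm{sgn}\,Y]$ and $r'=\mathbb E[Y\,\mathrm{sgn}\,Y']$, which lie in $[-1,1]$. Negating $Y'$ if necessary, assume $r+r'\ge0$. If $r=r'=1$, take $\phi=\mathrm{sgn}\,Y$. Otherwise take

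$$\phi=\frac{(1-r')\,\mathrm{sgn}\,Y+(1-r)\,\mathrm{sgn}\,Y'}{1-rr'}.$$

Then $\mathbb E[\phi Y]=\mathbb E[\phi Y']=1$. Also $|\phi|\le2$, because $r+r'\ge2rr'$. ∎

**Proof of Lemma 3.** Define the forced state by $x_1=0$ and $x_{t+1}=Ax_t+u_t$. The cost of round $t$ is a convex function of the *window* $(x_t,x_{t+1})$, which we again call $f_t$. In round $t$ the learner knows every expert's $x_{t+1}(a)$ and can set its own $x_{t+1}$ to any value.

**Step 1: the held perturbation.** Let $\mathsf E$ average over $a\sim\mathbf p$ and over independent auxiliary signs $\varepsilon_t$. Define

$$\bar x_t=\mathsf E\,x_t(a),\qquad Y_t=x_t(a)-\bar x_t+\gamma\varepsilon_t,\qquad\mu_t=\mathsf E|Y_t|\ge\gamma.$$

By Lemma 2 we can choose $n_t=\pm\mu_t$ online so that each window has a $\phi$ with

$$|\phi|\le2,\qquad\mathsf E[\phi\,(Y_t,Y_{t+1})]=(n_t,n_{t+1}).\tag{B.2}$$

Draw $U$ uniformly from $[-1,1]$ once per batch. The *baseline* state is $\bar x_t+\lambda Un_t$, where $\lambda\in(0,1]$ is an absolute constant fixed in Step 4.

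**Step 2: coordinates in a window.** Fix $t$, and write $\bar x$, $Y$ and $w$ for the pairs $(\bar x_t,\bar x_{t+1})$, $(Y_t,Y_{t+1})$ and $(n_t,n_{t+1})$. Let $\mu=\|w\|_\infty$, and let $i\in\{1,2\}$ minimize $|w_i|$. Define linear coordinates $z=z(y)$ on $\mathbb R^2$ by

$$y=z_1w+z_2\,\sigma_2\mathbf 1_i.$$

Here $\sigma_2$ is the power of two for which $\mathsf E|z_2(Y)|\in(1/2,1]$. Let $\sigma_1$ be $\mu$ rounded up to a power of two. Under $\mathsf E$, functions of $y$ are evaluated at $Y$.

We have $\mathsf Ez=0$ and $\mathsf E|z_1|=1$. Both scales lie in $[\gamma,O(1)]$, the lower bound coming from the auxiliary signs. Moreover $\sigma_2\le4\sigma_1$, and $z_j$ is $O(1/\sigma_j)$-Lipschitz. By (B.2), $\mathsf E[\phi z]=(1,0)$. Hence for every real $\beta$,

$$\mathsf E|z_2-\beta z_1|\ge\max\{|\beta|/2,\ 1/2-|\beta|\}\ge1/6.\tag{B.3}$$

**Step 3: a global minorant.** Let $F(\zeta)=f_t(\bar x+\lambda(\zeta_1w+\zeta_2\sigma_2\mathbf 1_i))$, so that $f_t(\bar x+y)=F(z/\lambda)$. The expected baseline cost is $\bar F=\mathbb EF(U,0)$. For $\zeta$ uniform on the unit disc, put

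$$\mathbf g=\mathbb E\nabla F(\zeta),\qquad H=\mathbb E[\zeta\,\nabla F(\zeta)^\top].$$

For smooth $F$, integration by parts gives $H=\frac12\mathbb E[(1-\|\zeta\|^2)\nabla^2F(\zeta)]$. By mollification, $H$ is always symmetric and positive semidefinite. We claim that for all $y$ and all $\|\kappa\|\le1$,

$$f_t(\bar x+y)-\bar F\ge\lambda^{-1}\big(\langle\mathbf g,z\rangle+\kappa^\top Hz\big)-5\operatorname{tr}H.\tag{B.4}$$

Subtracting an affine function from $F$ changes both sides equally. So assume $F\ge0=F(0)$, which implies $\langle\nabla F(\zeta),\zeta\rangle\ge0$. Convexity gives $F(z/\lambda)\ge\langle\nabla F(\zeta),z/\lambda-\zeta\rangle$. Multiply by $1+\langle\kappa,\zeta\rangle\in[0,2]$ and average to obtain

$$F(z/\lambda)\ge\lambda^{-1}(\langle\mathbf g,z\rangle+\kappa^\top Hz)-2\operatorname{tr}H.$$

Let $\oint F$ be the integral of $F$ over the unit circle. Convexity along vertical chords gives $\bar F\le\frac14\oint F$. The radial derivative of $F$ increases along each ray, so Chebyshev's integral inequality gives

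$$\operatorname{tr}H=\frac1\pi\oint\int_0^1r^2\,\partial_rF\,dr\ge\frac1{3\pi}\oint F.$$

Thus $\bar F\le3\operatorname{tr}H$, which proves (B.4).

**Step 4: paying for the trace.** Define

$$\psi_1=\frac{z_1}{1+\|y\|/\mu},\qquad\beta=\frac{\mathsf E[\psi_1z_2]}{\mathsf E[\psi_1z_1]},\qquad z_2'=z_2-\beta z_1,\qquad\psi_2=\frac{z_2'}{1+|z_1|+|z_2|}.$$

The denominators of $\psi_1$ and $\psi_2$ have mean at most three. Cauchy–Schwarz and (B.3) therefore give $\mathsf E[\psi_1z_1]\ge1/3$ and $\mathsf E[\psi_2z_2']\ge1/108$. Also $|\psi_1|\le1$, $|\beta|\le3$, $|\psi_2|\le3$ and $\mathsf E[\psi_1z_2']=0$.

Let $\mathbf b_1=(1,\beta)$ and $\mathbf b_2=(0,1)$, so that $z=z_1\mathbf b_1+z_2'\mathbf b_2$. With $\tau=10^{-4}$, put

$$\kappa(y)=\tfrac18(\psi_1\mathbf b_1+\tau\psi_2\mathbf b_2),$$

which has norm at most one. Writing $h_j=\mathbf b_j^\top H\mathbf b_j$, we get

$$8\,\mathsf E[\kappa^\top Hz]\ge\frac{h_1}3+\frac{\tau h_2}{108}-3\tau\sqrt{h_1h_2}\ge\frac{h_1}6+\frac{\tau h_2}{216}.$$

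The matrix $\sum_j\mathbf b_j\mathbf b_j^\top$ has determinant one and trace at most $11$, so $h_1+h_2\ge\operatorname{tr}H/11$.

Define $S(y)=\lambda^{-1}(\langle\mathbf g,z\rangle+\kappa(y)^\top Hz)$. For a small absolute constant $\lambda$, the bounds above give $\mathsf ES\ge5\operatorname{tr}H$. Then (B.4) yields

$$\bar F-f_t(\bar x+y)\le\mathsf ES-S(y)\qquad\text{for all }y.\tag{B.5}$$

**Step 5: splitting by scale.** By the symmetry of $H$, we have $S(y)=\sum_{j=1}^2\mathbb E[Q_j(y,\zeta)\,\partial_jF(\zeta)]$, where

$$\lambda Q_1=z_1+\kappa_1z_1\zeta_1,\qquad\lambda Q_2=z_2+(\kappa_1z_2+\kappa_2z_1)\zeta_1+\kappa_2z_2\zeta_2.$$

Each $Q_j$ is affine in $\zeta$. Its coefficients are $O(\|z\|)$ in size and $O(1/\sigma_j)$-Lipschitz in $y$. To check the latter, note that $\|\nabla\psi_1\|=O(1/(\mu+\|y\|))$, so $\psi_1z_j$ is $O(1/\sigma_j)$-Lipschitz. The products $\psi_2z_j$ are $O(1)$-Lipschitz in $z$, and they occur only in $Q_2$.

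On a chord $[-s,s]$, let the *chord law* put mass $1/4$ on each endpoint and spread mass $1/2$ uniformly. For an affine function $Q$, define its *weight* to be $\pm4Q(\pm s)$ at the endpoints and $-4sQ'$ inside. By integration by parts, $F$ times this weight has mean $\int_{-s}^sQF'$ under the chord law.

Now draw $\zeta_{3-j}$ uniformly from $[-1,1]$, and draw $\zeta_j$ from the chord law on the corresponding chord of the disc. Let $\omega_j(y)$ be $2/\pi$ times the weight of $Q_j(y,\cdot)$ at this point. Then $F(\zeta)\omega_j(y)$ is an unbiased estimate of the $j$-th term of $S(y)$. Since $|\partial_jF|=O(\sigma_j)$, its mean given $\zeta_{3-j}$ is $O(1)$-Lipschitz in $y$.

**Step 6: the scheme.** The triple $(i,\sigma_1,\sigma_2)$ is not yet known when $x_t$ must be set, so we guess it. Draw a uniform parity. For each round $t$ of that parity, other than the first round of the batch, do the following independently. The windows of these rounds are disjoint.

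Choose a type $j\in\{1,2\}$ and a guess $(i',s_1,s_2)$ with probability $q=c\gamma/(Ks_j)$. Here $s_1,s_2$ range over the $O(K)$ possible scales, and the constant $c$ makes the total probability at most one. With the remaining probability, stay on the baseline.

If a choice was made, draw $\zeta$ as in Step 5, except that for $j=2$ we take $\zeta_1=U$. Add to the baseline window the vector

$$\lambda\big((\zeta_1-U)\,w+\zeta_2s_2\mathbf 1_{i'}\big),$$

with each coordinate clipped to $[-6s_j,6s_j]$. This is causal, because the first coordinate involves $n_t$ but not $n_{t+1}$.

If the guess is right, no clipping occurs and the observed cost is $F(\zeta)$. In that case set $\hat\ell_t(a)=(2/q)F(\zeta)\,\omega_j(Y)$, averaged over the auxiliary signs in $Y$. In all other cases set $\hat\ell_t=0$. Return $\hat\ell=\sum_t\hat\ell_t$.

**Step 7: verification.** The expected departure from the baseline is $O(K\gamma)$ per round. Apart from the first round, which costs $O(1)$, $\mathbb E\hat\ell_t(a)$ is the average of $S(Y)$ over the signs. The signs change $f_t$ by $O(\gamma)$. Summing (B.5) over the batch proves (E1).

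The factor $1/q=O(K\sigma_j/\gamma)$ multiplies a function that is $O(1/\sigma_j)$-Lipschitz. Hence

$$|\hat\ell_t(a)-\hat\ell_t(a')|=O(K/\gamma)\,\mathrm{dist}(a,a'),$$

which proves (E2).

Moreover, $\sum_a\mathbf p(a)\,\mathbb E|\hat\ell_t(a)|=O(\mathsf E\|z\|)=O(1)$. For a pair as in (E3), these two bounds show that $\hat\ell_t(a)-\hat\ell_t(a')$ has second moment $O(K\epsilon/\gamma)$. Given $U$, the parity and the pair, these differences are independent, and by Step 5 their means are $O(\epsilon)$. Their sum therefore has second moment $O(\epsilon^2/\gamma^2+K\epsilon/\gamma^2)$, which proves (E3). ∎

### B.4 Proofs of the Upper Bounds in Theorems 2 and 4

Each $\mathcal E_k$ will consist of one online decoding rule, run with every possible list of hints of bounded length. If a prescribed $\gamma$ exceeds $1/2$, playing zero already gives the claimed bound.

**Linear policies.** Fix $\epsilon=\epsilon_k$ and a radius $\varrho\ge\epsilon$. Split time greedily into at most $1+P_T/\varrho$ pieces, each with internal path length at most $\varrho$. For each piece, the hints give its starting time and a center $\theta^0$ within $2\varrho$ of all its comparators. We use two choices.

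- For $\varrho=1$, the center is $0$.
- For $\varrho=\epsilon\sqrt N\le1$, the center is the first comparator of the piece, rounded to $(\varrho/N)\mathbb Z^N$. This takes $\widetilde O(N)=\widetilde O(\varrho^2/\epsilon^2)$ bits.

Let $q=2$ if $p=2$, and $q=1+1/\log(eN)$ if $p=1$. Then $\|\cdot\|_q\le\|\cdot\|_p$, and the rows of $Z_t$ have norm at most $e$ in the dual of $\ell_q$.

The decoder plays $Z_t\hat\theta$, where $\hat\theta$ starts at $\theta^0$ and stays in the $\ell_q$-ball of radius $2\varrho$ around it. Before it plays, as long as some signed row $z$ has $\langle z,\hat\theta-\theta_t\rangle>\epsilon$, a hint names the round and that signed row. The decoder then takes the step of Lemma 6 with $g=(q-1)\epsilon z/e^2$.

Each such step lowers the Bregman divergence $D(\theta_t,\hat\theta)$ by at least $(q-1)\epsilon^2/(2e^2)$. The divergence starts at no more than $2\varrho^2$. It is $4\varrho$-Lipschitz in $\theta_t$, so the comparator's motion adds at most $4\varrho^2$. Each piece thus needs $\widetilde O(\varrho^2/\epsilon^2)$ hints.

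Taking the better radius gives

$$\log|\mathcal E_k|=\widetilde O\big((1+P_T)\min\{\epsilon_k^{-2},\ \sqrt N/\epsilon_k\}\big).$$

Theorem 1 then gives $\widetilde O(\gamma T+(1+P_T)\gamma^{-3})$ for order two, and $\widetilde O(\gamma T+(1+P_T)\sqrt N\gamma^{-2})$ for order one. Optimizing the dyadic $\gamma$ and using Lemmas 1 and 3 proves Theorem 2. ∎

**General classes.** Rounding the comparator changes its total cost by $O(1)$, so we cover the rounded policies. A hint is a round together with a grid action. If $\mathsf L(\epsilon_k)=T$, we give a hint in every round.

Otherwise, the decoder keeps the set of rounded policies that agree with the hints so far. Call the maximal depth of an $\epsilon_k$-tree realized by a set its *dimension*. The decoder splits the current set according to the action at $\mathbf y^{\rm nat}_t$ and predicts the action whose part has the largest dimension. If this prediction errs by more than $\epsilon_k$, a hint supplies the true action instead.

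Each hint lowers the dimension. If it did not, the predicted part and the true part would both have full dimension, and together they would realize a deeper tree. Hence $\log|\mathcal E_k|=O(\mathsf L(\epsilon_k)\log T)$.

Let $\gamma$ be the least power of two exceeding $\max\{\mathsf R_T(\Pi),1\}/T$. Then $\epsilon_kT>\mathsf R_T(\Pi)$ for every $k\le K$, which forces $\epsilon_k\mathsf L(\epsilon_k)\le\gamma^3T$. Theorem 1 with order one gives regret $\widetilde O(\gamma T)$. ∎

### B.5 Proofs of Theorem 3 and the Lower Bound in Theorem 4

We take $\boldsymbol\xi_t=0$, so the adversary controls $\mathbf y_t^{\rm nat}=\mathbf e_t$. The costs below satisfy Assumption 2 with $L_c=4$ and can be rescaled.

Put $J=\lfloor\log_2T\rfloor+1$. For $s\ge1$, let $s^-$ be $s$ minus the largest power of two dividing it. Following Dekel et al. (2014), define

$$W_0=\tfrac12,\qquad W_s=W_{s^-}+\mathcal N\big(0,(8J)^{-2}\big),$$

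with independent increments. Each $W_s$ with $s\le T$ involves at most $J$ increments. Each integer lies in at most $J$ of the intervals $(s^-,s]$.

Over $T$ rounds, the probability that some value leaves $[0,1]$ is at most $2Te^{-8J}\le0.01$. Our instances use the values clipped to $[0,1]$. This changes the probability of any event by at most $0.01$.

**Lemma 4.** *Let $\chi$ be a uniform sign, $0<\Delta\le\delta$ and $L\le T$. For $s=1,\dots,L$, a learner picks $u_s\in\mathbb R$ and sees $W_s+(\Delta/\delta)|u_s-\chi\delta|$. Put*

$$\mathrm{Err}=\frac\Delta\delta\sum_s|u_s-\chi\delta|,\qquad\mathrm{Move}=\sum_{s\ge2}|u_s-u_{s-1}|.$$

1. *If $512J^3\Delta^2(1+\Delta L/\delta)\le1$, then $\Pr(\mathrm{Err}+\mathrm{Move}\ge\Delta L)\ge1/4$.*
2. *If $1024J^2\Delta^2L\le1$, then $\Pr(\mathrm{Err}\ge\Delta L)\ge1/4$.*

**Proof.** We may assume that the learner is deterministic. Let $\bar u_s$ be $u_s/\delta$ clipped to $[-1,1]$, and let $\bar u_0=0$. Given the past, observation $s$ is Gaussian under either sign, and the two means differ by $2\Delta|\bar u_s-\bar u_{s^-}|$. The KL divergence between the two transcripts is therefore

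$$128J^2\Delta^2\;\mathbb E\sum_s(\bar u_s-\bar u_{s^-})^2.$$

For part 2, the sum is at most $4L$, so the divergence is at most $1/2$. By Pinsker's inequality, the test $\{\sum_s\bar u_s\ge0\}$ for $\chi=1$ errs with probability at least $1/4$. When it errs, $\mathrm{Err}\ge\Delta\sum_s(1-\chi\bar u_s)\ge\Delta L$.

For part 1, freeze the learner's action just before its movement would exceed $\Delta L$. The sum is then at most $2J(1+\Delta L/\delta)$, so the divergence is again at most $1/2$. Declare $\chi=1$ if no freeze occurs and $\sum_s\bar u_s\ge0$. This test errs with probability at least $1/4$. When it errs, the original learner has $\mathrm{Move}>\Delta L$ or $\mathrm{Err}\ge\Delta L$. ∎

**Lemma 5.** *Consider $\mathsf P_a$ or $\mathsf P_b$ with $T\ge2$, and an $\epsilon$-tree of depth $1\le n\le T$, where $\epsilon\le1$. For every learner there is an instance that presents the nodes along a path in consecutive blocks, and on which the regret against the edge labels of that path is*

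$$\Omega\big(\min\{\epsilon T,\ (\epsilon n)^{1/3}T^{2/3}\}\big/J^{3/2}\big).$$

**Proof.** By truncating the tree, assume $n\le T/2$. Use $n$ blocks of $L+1$ rounds, where $L=\lfloor T/n\rfloor-1\ge T/(3n)$. Leftover rounds have zero cost. Draw a uniform path in advance, and set

$$\Delta=\min\big\{\epsilon/2,\ (\epsilon/L)^{1/3}/(32J^{3/2})\big\}.$$

In block $j$, Nature's y is the $j$-th node of the path. Pick an action coordinate in which the two labels at that node differ by $2\delta>\epsilon$, and call it $u$. In each round $s\le L$ of the block, charge

$$W_s+(\Delta/\delta)\,|u_s-\text{true label}|,$$

using a fresh walk for each block. Also charge $|u_s-u_{s-1}|$ for $2\le s\le L$. On $\mathsf P_a$ this is a convex cost in round $s$, and on $\mathsf P_b$ it is an additive cost in round $s+1$. The movement charges reveal nothing about the path.

The comparator pays only the walk, so the regret of the block is $\mathrm{Err}+\mathrm{Move}\ge0$. Given the earlier blocks, part 1 of Lemma 4 applies, with $u$ measured from the midpoint of the two labels. The expected total regret is thus at least $0.24\,n\Delta L$, and some realization of the instance attains this. ∎

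Apply Lemma 5 with $n=\mathsf L(\epsilon)$. Undoing the rounding costs $O(1)$, which proves the lower bound in Theorem 4.

**Proof of Theorem 3, part 1.** Let $D=1+\lfloor P_T/2\rfloor$, and let $n$ be the largest power of two not exceeding $\min\{N,\sqrt{T/D}\}$. We use $n$ vectors $z_j\in\mathbb R^n$, padded with zeros, and one parameter $\theta$ for each $\chi\in\{\pm1\}^n$.

- For $p=2$, let $z_j=\mathbf 1_j$ and $\theta=\chi/\sqrt n$.
- For $p=1$, let the $z_j$ be the rows of a Hadamard matrix and $\theta=n^{-3/2}\sum_j\chi_jz_j$. Then $\|\theta\|_1\le\sqrt n\,\|\theta\|_2=1$.

In both cases $\langle z_j,\theta\rangle=\chi_j/\sqrt n$. Repeating the list $D$ times with fresh signs gives an $n^{-1/2}$-tree of depth $Dn\le T$. Each of its paths is realized by a comparator with path length at most $2(D-1)\le P_T$. Lemma 5 gives regret

$$\Omega\big(\min\{T/\sqrt n,\ D^{1/3}n^{1/6}T^{2/3}\}\big/J^{3/2}\big),$$

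which is the claim by the choice of $n$. ∎

**Proof of Theorem 3, part 2.** Let $D=\min\{1+\lfloor P_T/2\rfloor,\lfloor T/144\rfloor\}$ and $x=\sqrt{T/D}\ge12$. By Bertrand's postulate there is an odd prime $n\in(x/4,x/2]$. Put $L=\lfloor x\rfloor$ and $\Delta=\delta=1/(32J\sqrt L)$.

Give the first sensor the periodic noise $\frac12\big((\tfrac tn)+n^{-1/2}\big)$, where $(\tfrac tn)$ is the Legendre symbol. By Lemma 7, all singular values of the associated circulant matrix equal $\sqrt n/2$. So for each $\chi\in\{\pm1\}^n$ there is a filter $M$ of length $n$ whose output is $\delta\chi_{t\bmod n}$ for all $t\ge n$. It satisfies $\|M\|_2=2\delta$, and hence $\|M\|_1\le2\delta\sqrt n\le1$.

After $n$ rounds of zero cost, run $D$ segments of $nL$ rounds, each with fresh signs. These fit in the horizon, and $DnL\ge T/8$. Leftover rounds have zero cost. Each residue class in each segment has its own walk, and the cost is that walk plus $|u_t-\delta\chi_{t\bmod n}|$, where $u_t$ is the first action coordinate. The comparator switches filters between segments, so its path length is at most $P_T$.

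Condition on the signs and walks of all classes but one. Part 2 of Lemma 4 applies to the remaining class. The expected regret is therefore at least $0.24\,DnL\delta=\Omega(T^{3/4}D^{1/4}/J)$, and $D=\Omega(1+P_T)$. ∎

## Appendix C. Supporting Lemmas

**Lemma 6 (Mirror descent step; see Orabona, 2019, Chapter 6).** *Let $1<q\le2$ with conjugate exponent $q^*$, and let $D$ be the Bregman divergence of $\frac12\|\cdot-\theta^0\|_q^2$. Let $\mathcal K$ be closed and convex with $\hat\theta\in\mathcal K$, and let $\theta^+$ minimize $\langle g,\cdot\rangle+D(\cdot,\hat\theta)$ over $\mathcal K$. Then for all $\theta\in\mathcal K$,*

$$D(\theta,\theta^+)\le D(\theta,\hat\theta)-\langle g,\hat\theta-\theta\rangle+\frac{\|g\|_{q^*}^2}{2(q-1)}.$$

**Lemma 7 (Quadratic Gauss sums).** *For an odd prime $n$, the sum $\sum_{t=0}^{n-1}(\tfrac tn)e^{2\pi\mathrm ikt/n}$ vanishes if $n$ divides $k$, and has modulus $\sqrt n$ otherwise.*
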